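# Efficiency of generalized least squares for the order statistics of Markov chains and clustered samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sorting dependent data destroys information and leaves an intractable likelihood. We determine what survives. For every regular parametric family, the pooled and unlabelled points of independent finite clusters are locally asymptotically normal, and we identify their information. When the points of a cluster have a joint density, the efficient score is a linear statistic. The same holds for the order statistics of a regular Markov chain with a transition density and regeneration cycles whose length has finite variance. If such a chain has a Pareto tail, generalized least squares on a slowly refined grid of log order statistics, with known or consistently estimated nonsingular covariance, is asymptotically efficient among all estimators that use the same upper fraction of the sorted sample. In a cluster model we let that fraction tend to zero, and find that least squares is efficient while Hill's estimator is not.

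*Keywords:* Least-squares; Order statistics; Heavy tails; Fisher information; Markov chains; Point processes

## 1. Introduction

When $P(X>x)=Cx^{-\alpha}$ for large $x$, the logarithm of the upper $p$-quantile of $X$ is $d+\sigma\ln(1/p)$ for small $p$, where $\sigma=1/\alpha$ and $d=\sigma\ln C$. Tail thickness can therefore be estimated by regressing log order statistics on log ranks. For independent data, Aban and Meerschaert (2004) carried out this regression by the generalized least-squares (GLS) method of Lloyd (1952). They recovered the estimator of Hill (1975), and found that no unbiased function of the $r$ largest order statistics, linear or not, has smaller variance. Asymptotic efficiency results for independent data appear in Chernoff et al. (1967) and Wei (1995).

The data to which these regressions are applied, such as daily trading volumes, are seldom independent. Limit laws under dependence were obtained by Hsing (1991), Drees (2000) and Kulik et al. (2019), so the covariances needed for GLS are available. The argument for optimality, however, breaks down. The order statistics are no longer sufficient, and their likelihood is a sum over all the time orders that could have produced them. A nonlinear estimator might recover part of that order and so beat every linear one. Kessler et al. (2001) found the efficiency bound for a Markov chain whose marginal law alone is modelled, but their bound does not apply to estimators that exploit a known transition law.

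In this paper we show that nonlinear estimators gain nothing to first order. Consider a regular Markov chain with a transition density and regeneration cycles whose length has finite variance. We prove that its order statistics are locally asymptotically normal, with a central sequence of the form $n^{-1/2}\sum\varphi(X_{(i)})$. For a scalar parameter, the Fisher information in the order statistics above a level $u$, divided by $n$, converges to
$$J=\sup_\varphi\frac{\{\partial_\theta E_\theta\varphi(X_1)\}^2}{\text{asymptotic variance of } n^{-1/2}\sum_{t\le n}\varphi(X_t)},\tag{1.1}$$
where $\varphi$ ranges over step functions that are constant below $u$. This is the information that GLS extracts (Theorems 4.2 and 5.2, Corollary 5.3).

Two general results lie behind this. Theorem 2.4 finds the limiting information in a sum of independent, identically distributed (i.i.d.) elements of any commutative semigroup, assuming only differentiability in quadratic mean. Theorems 3.1 and 3.3 make the answer explicit for every finite point process, with or without densities. For chains we take $r$ proportional to $n$. Section 6 treats $r/n\to0$ in a cluster model.

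The closest earlier work that we know concerns pairs whose matching has been lost (DeGroot and Goel, 1980; Bai and Hsing, 2005). In that setting Harchaoui et al. (2024) obtained the additive leading term of a conditional expectation, under spectral gap and integrability conditions. Conditional limit theorems given finite-dimensional sums go back to Steck (1957) and Holst (1981), and Le Cam and Yang (1988) studied when local asymptotic normality survives a loss of information. We borrow the use of Hoeffding's decomposition for sums from Dembo et al. (2001) and Artstein et al. (2004), and a differential equation for characteristic functions from Tikhomirov (1980). Projection onto conserved quantities is familiar from the Boltzmann–Gibbs principle (Kipnis and Landim, 1999).

## 2. Information in a sum

In this section we compute the information that is left when only the sum of a sample is recorded. Let $\xi,\xi_1,\xi_2,\ldots$ be i.i.d. with law $P$. Let $s$ be a measurable map into a commutative semigroup with measurable addition, and put
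$$S_N=s(\xi_1)+\cdots+s(\xi_N),\qquad W_N(h)=N^{-1/2}\sum_{i=1}^Nh(\xi_i).$$
Norms and inner products are those of $L^2(P)$.

Call $h\in L^2(P)$ *conserved* if, for every $m$, the sum $h(\xi_1)+\cdots+h(\xi_m)$ is almost surely a measurable function of $S_m$. The conserved functions form a linear space $\mathcal C$ that contains the constants. Call a symmetric function $w\in L^2(P^m)$ *invisible* if $E(w\mid S_m)=0$, and write $\bar w(x)=mE\,w(x,\xi_2,\ldots,\xi_m)$.

**Lemma 2.1.** *The space $\mathcal C$ is the orthogonal complement of $\{\bar w: w\text{ invisible},\ m\ge1\}$. In particular it is closed.*

**Proof.** Let $H=\sum_{i\le m}h(\xi_i)$. Then $\langle h,\bar w\rangle=E(Hw)$, which vanishes if $h$ is conserved. Conversely, if it always vanishes, take $w=H-E(H\mid S_m)$ to get $Ew^2=0$. □

Let $\Pi$ be the orthogonal projection onto $\mathcal C$. We write $R_n\mid\mathcal G_n\Rightarrow N(0,b)$ if $E(e^{i\omega R_n}\mid\mathcal G_n)\to e^{-b\omega^2/2}$ in $L^1$ for every real $\omega$. Equivalently, $E\{V(e^{i\omega R_n}-e^{-b\omega^2/2})\}\to0$ uniformly over $\mathcal G_n$-measurable $V$ with $|V|\le1$.

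**Theorem 2.2.** *If $g\in L^2(P)$ is orthogonal to $\mathcal C$, then $W_N(g)\mid S_N\Rightarrow N(0,\|g\|^2)$.*

**Proof.** Put $W=W_N(g)$ and let $V$ be a function of $S_N$ with $|V|\le1$. All error terms below are uniform in $V$ and in bounded $\omega$.

Fix an invisible $w=w(\xi_1,\ldots,\xi_m)$ and let $G=\sum_{i\le m}g(\xi_i)$. Conditioning on $S_m,\xi_{m+1},\ldots,\xi_N$ gives $E\{wVe^{i\omega(W-G/\sqrt N)}\}=0$. Since $wG$ is integrable, dominated convergence yields
$$\sqrt N\,E(wVe^{i\omega W})=E\{wVe^{i\omega W}\sqrt N(1-e^{-i\omega G/\sqrt N})\}=i\omega E(wG\,Ve^{i\omega W})+o(1).$$
The factor $Ve^{i\omega W}$ is symmetric in $\xi_1,\ldots,\xi_N$. We may therefore replace $w$ and $wG$ by the $U$-statistics $U_N(w)$ and $U_N(wG)$ with these kernels. Now $\sqrt N\,U_N(w)-W_N(\bar w)\to0$ in $L^2$, and $U_N(wG)\to E(wG)=\langle\bar w,g\rangle$ in $L^1$ (Serfling, 1980, Chapter 5). Hence
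$$E\big[Ve^{i\omega W}\{W_N(f)-i\omega\langle f,g\rangle\}\big]\to0\tag{2.1}$$
for $f=\bar w$.

For $f$ with mean zero, the left side of (2.1) is linear in $f$ and bounded by $(1+|\omega|\|g\|)\|f\|$. By Lemma 2.1, $g$ lies in the closed span of the functions $\bar w$, so (2.1) holds for $f=g$. Thus $\chi(\omega)=E(Ve^{i\omega W})$ satisfies $\chi'(\omega)=-\omega\|g\|^2\chi(\omega)+o(1)$. Solving this equation gives $\chi(\omega)=e^{-\|g\|^2\omega^2/2}EV+o(1)$. □

**Lemma 2.3.** *Under probability measures $P_n$, let $\Delta_n=\Delta_n^*+R_n$, where $\Delta_n^*$ is $\mathcal G_n$-measurable, $\Delta_n^*\Rightarrow N(0,a)$ and $R_n\mid\mathcal G_n\Rightarrow N(0,b)$.*

(i) *If $\ln(dQ_n/dP_n)=\Delta_n-(a+b)/2+o_P(1)$, then the log-likelihood ratio of the restrictions to $\mathcal G_n$ is $\Delta_n^*-a/2+o_P(1)$.*

(ii) *If $\Delta_n^2$ is uniformly integrable, then $E\{E(\Delta_n\mid\mathcal G_n)^2\}\to a$.*

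**Proof.** The pair $(\Delta_n^*,R_n)$ converges in law to a pair of independent normal variables. Apply Lévy's continuity theorem conditionally on events in $\mathcal G_n$ whose probabilities stay away from zero. This shows that $E\{f(R_n)\mid\mathcal G_n\}\to\int f\,dN(0,b)$ in probability for bounded continuous $f$.

(i) The ratio $\Lambda_n=dQ_n/dP_n$ has mean at most one, and its limit law has mean one. Hence it is uniformly integrable, and the singular part of $Q_n$ has vanishing mass. With
$$\Lambda_n^K=\min(e^{\Delta_n^*-a/2},K)\min(e^{R_n-b/2},K)$$
we have $\lim_K\limsup_nE|\Lambda_n-\Lambda_n^K|=0$. Condition on $\mathcal G_n$, let $n\to\infty$ and then $K\to\infty$. The result is $E(\Lambda_n\mid\mathcal G_n)=e^{\Delta_n^*-a/2}+o_P(1)$.

(ii) The variables $R_nI\{|\Delta_n^*|\le K\}$ are uniformly integrable, so their conditional means tend to zero. Thus $E(\Delta_n\mid\mathcal G_n)=\Delta_n^*+o_P(1)$. Its square is uniformly integrable by Jensen's inequality. □

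A sequence of models is *locally asymptotically normal* (LAN) at $\theta_0$, with central sequence $\Delta_n\Rightarrow N(0,\mathbf J)$ and information $\mathbf J$, if the log-likelihood ratio of $\theta_0+z_n/\sqrt n$ to $\theta_0$ is $z'\Delta_n-z'\mathbf Jz/2+o_P(1)$ whenever $z_n\to z$. An i.i.d. sample from a family that is differentiable in quadratic mean (DQM) is LAN (van der Vaart, 1998, Theorem 7.2). Any statistic in a DQM model again has a DQM law, whose score is the conditional expectation of the original score (Le Cam and Yang, 1988).

**Theorem 2.4.** *Let $P_\theta$ be DQM at $\theta_0$ with score vector $\ell$, and let $P=P_{\theta_0}$. The model in which only $S_N$ is observed is LAN, with central sequence $W_N(\Pi\ell)$ and information $\mathbf J=E\{(\Pi\ell)(\Pi\ell)'\}$. The Fisher information of $S_N$ is $N\mathbf J+o(N)$.*

**Proof.** The vector $W_N(\Pi\ell)$ is a function of $S_N$. Apply Theorem 2.2 to $g=z'(\ell-\Pi\ell)$, and then Lemma 2.3. □

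## 3. Linear statistics

Next we find the conserved functions when addition means pooling points and forgetting their labels. A *configuration* is a finite multiset of points in a standard Borel space $\mathcal X$, and $s(\xi)$ is now a configuration. If $\mathcal X=\mathbb R$, then $S_N$ is the list of order statistics of the pooled sample. A conserved function depends only on $s(\xi)$, so in this section we identify $\xi$ with $s(\xi)$.

A *linear statistic* is a sum $\sum_{x\in\xi}\varphi(x)$ with $\varphi$ Borel. We say that $\xi$ is *dominated* if there is a $\sigma$-finite measure $\lambda$ such that, on each event $|\xi|=k$, the points in random order have a density $p_k$ with respect to $\lambda^k$. The measure $\lambda$ may have atoms, and the densities may vanish on arbitrary sets.

**Theorem 3.1.** *If $\xi$ is dominated, then $h\in L^2(P)$ is conserved if and only if it is almost surely a constant plus a linear statistic.*

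**Proof.** Sufficiency is clear. Let $h$ be conserved. Take $\lambda$ to be a probability measure, and fix symmetric Borel versions of $p_k$ and $h$. Choose refining finite partitions that generate the Borel sets of $\mathcal X$. The $j$th *perturbation* of $x=(x_1,\ldots,x_k)$ is the vector $x^{(j)}$ obtained by redrawing each $x_i$ independently from $\lambda$, conditioned on the cell of $x_i$ in the $j$th partition.

Call $x$ *good* if all these cells have positive measure, $p_k(x)>0$, and
$$P\{p_k(x^{(j)})>0,\ |h(x^{(j)})-h(x)|<\varepsilon\}\to1\quad\text{as }j\to\infty$$
for every $\varepsilon>0$. The good set is symmetric and Borel. Martingale convergence, applied to the sets $\{p_k>0,\ h\in I\}$ for rational intervals $I$, shows that $\xi$ is almost surely good.

We claim that good configurations satisfy
$$\eta_1+\cdots+\eta_m=\eta_1'+\cdots+\eta_m'\quad\Longrightarrow\quad\sum_ih(\eta_i)=\sum_ih(\eta_i').\tag{3.1}$$
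List the common sum as $x\in\mathcal X^n$. The two sides define two partitions of $\{1,\ldots,n\}$ into $m$ possibly empty blocks. Since $h$ is conserved, there is a function $H_m$ with the following property. For either partition $(B_i)$, and for $\lambda^n$-almost every $y$ at which all the blocks have positive density, $\sum_ih(y_{B_i})=H_m(y)$.

Take $y=x^{(j)}$, whose law is absolutely continuous with respect to $\lambda^n$. With probability tending to one, all $2m$ blocks have positive density and each value of $h$ changes by less than $\varepsilon$. The two sums in (3.1) thus differ by at most $2m\varepsilon$, which proves the claim.

By (3.1), the map $(1,\eta)\mapsto h(\eta)$ on good configurations extends to a homomorphism on the subgroup that these elements generate in $\mathbb Z\oplus\mathbb Z^{(\mathcal X)}$. Since $\mathbb R$ is divisible, it extends to the whole group. Hence
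$$h(\eta)=c+\sum_{x\in\eta}\varphi(x)\quad\text{for every good }\eta,$$
where $\varphi$ is not yet known to be measurable.

For any configuration $\eta$, let $G_\eta$ be the Borel set of points $y$ such that $\eta+\{y\}$ is good. On $G_\eta$, the function $\varphi(y)$ differs from $h(\eta+\{y\})$ by a constant, so it is Borel there. Choose a countable union $\mathcal X_0$ of sets $G_\eta$ with the largest possible $\lambda$-measure. Then $\varphi$ is Borel on $\mathcal X_0$, and $\lambda(G_\eta\setminus\mathcal X_0)=0$ for every $\eta$. By Fubini's theorem, all points of $\xi$ lie in $\mathcal X_0$ almost surely. Set $\varphi=0$ outside $\mathcal X_0$. □

The next statement is related to the closedness theorems for sum spaces of Rüschendorf and Thomsen (1993).

**Corollary 3.2.** *If $\xi$ is dominated and $h\in L^2(P)$ is a limit in probability of linear statistics, then $h$ is almost surely a linear statistic.*

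**Proof.** Replace $\xi$ by the empty configuration with probability $1/2$, and put $h(\emptyset)=0$. Being a function of $S_m$ is preserved by limits in probability, so $h$ is conserved. In Theorem 3.1 the constant is then $h(\emptyset)=0$. □

Without densities, certain groups of points can be recognized after pooling. This is the only way in which linearity can fail.

**Theorem 3.3.** *For an arbitrary random configuration $\xi$, there is a measurable way of splitting $\xi$ into nonempty configurations, called its molecules, such that:*

(i) *for every $m$, the sum $S_m$ almost surely determines the multiset of all molecules of $\xi_1,\ldots,\xi_m$;*

(ii) *the conserved functions are exactly the square-integrable functions $c+\sum_\eta\varphi(\eta)$, where $\varphi$ is Borel and $\eta$ runs over the molecules of $\xi$.*

**Proof.** Delete each point of $\xi$ independently with probability $1/2$. Let $M$ be the law of the result, restricted to nonempty configurations. By the Lebesgue decomposition there is a Borel set $\mathcal D$ of nonempty configurations, null for $M'=\sum_{k\ge2}2^{-k}M^{*k}$, outside which $M\ll M'$. Let $\lambda$ be the restriction of $M$ to $\mathcal D$. Put $\Gamma=\sum_{k\ge0}\lambda^k/k!$, a measure on multisets of members of $\mathcal D$, and let $\Gamma^+$ be its image under addition.

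We have $M\ll\lambda+M'$, the factors in $M'$ are smaller than their sum, and $\Gamma^+*\Gamma^+\ll\Gamma^+$. Induction on the size of a configuration gives $M\ll\Gamma^+$, and hence $P\ll\Gamma^+$.

Call a multiset of members of $\mathcal D$ *clean* if no selection of points drawn from two or more of its members belongs to $\mathcal D$. Passing to a random nonempty subconfiguration takes $M$ to a measure that is absolutely continuous with respect to $M$. Since $M'(\mathcal D)=0$, it follows that $\Gamma$-almost every multiset is clean.

If two clean multisets have the same sum, match their points. Each member of one then lies inside a member of the other, and conversely, so the multisets are equal. Addition is therefore injective on the clean set, and it has a Borel inverse by the Lusin–Souslin theorem.

Let $\tilde\xi$ be the clean multiset with sum $\xi$. Its law is absolutely continuous with respect to $\Gamma$, so it is a dominated configuration in the space $\mathcal D$. The same holds for $\tilde\xi_1+\cdots+\tilde\xi_m$, which is thus clean and determined by $S_m$. This proves (i). It also shows that $\xi$ and $\tilde\xi$ have the same conserved functions, so (ii) follows from Theorem 3.1. □

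**Remark 3.4.** Domination cannot be dropped from Theorem 3.1. Let $\xi=\{U+A,\ U+B+2\}$, where $U$ is uniform on $(0,1)$ and independent of two fair Bernoulli variables $A,B$ with correlation $\theta$. At $\theta=0$ the score is $(2A-1)(2B-1)$, which is orthogonal to every square-integrable linear statistic. Yet the fractional parts reveal all the pairs, so $J=1$. If independent noise with a density is added to each point, however small the noise, Theorems 2.4 and 3.1 give $J=0$.

## 4. Order statistics of a Markov chain

In this section the clusters are the cycles of a regenerative sequence. Suppose that $X_1,X_2,\ldots$ consists of a finite initial segment followed by i.i.d. cycles $\xi_1,\xi_2,\ldots$ independent of it. A cycle may also carry unobserved variables. Its length $\tau\ge1$ has mean $\mu$ and finite variance, and the configuration of its $X$-values is assumed to be dominated. We observe the multiset $O_n=\{X_1,\ldots,X_n\}$.

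Let $\mathcal L$ be the space of linear statistics of a cycle that have mean zero and finite variance. It is closed by Corollary 3.2. If $\Phi\in\mathcal L$ is the cycle sum of $\varphi$, then
$$n^{-1/2}\sum_{t\le n}\varphi(X_t)=n^{-1/2}\sum_{i\le n/\mu}\Phi(\xi_i)+o_P(1).\tag{4.1}$$
Indeed, the cycle covering time $n$ falls in a set $H$ with probability at most $E(\tau;H)$, so the incomplete cycles contribute $O_P(1)$ to the sum. The number of complete cycles is $n/\mu+o_P(n)$, and Kolmogorov's inequality does the rest.

Consider a statistic of the form
$$\Delta_n=n^{-1/2}\sum_{i\le n/\mu}\kappa(\xi_i,\xi_{i+1})+o_P(1),\tag{4.2}$$
where $\kappa$ has mean zero and finite variance. Write its Hoeffding decomposition as $\kappa(x,y)=\kappa_1(x)+\kappa_2(y)+\kappa_3(x,y)$, and put $k=\kappa_1+\kappa_2$. Let $\Phi$, the cycle sum of $\varphi$, be the projection of $k$ onto $\mathcal L$.

**Lemma 4.1.** *Let $\Delta_n^*=n^{-1/2}\sum_{t\le n}\varphi(X_t)$. Then $\Delta_n^*\Rightarrow N(0,\|\Phi\|^2/\mu)$, and*
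$$\Delta_n-\Delta_n^*\mid O_n\Rightarrow N(0,b),\qquad b=(\|k-\Phi\|^2+E\kappa_3^2)/\mu.$$

**Proof.** The first assertion follows from (4.1). Put $g=k-\Phi$ and $R_n=\Delta_n-\Delta_n^*$, so that
$$R_n=n^{-1/2}\sum_{i\le n/\mu}\{g(\xi_i)+\kappa_3(\xi_i,\xi_{i+1})\}+o_P(1).\tag{4.3}$$
In Theorem 2.2 the number of summands is known, whereas $O_n$ does not reveal the number of cycles. We hide that number by grouping the cycles at random.

Fix $\varepsilon\in(0,1)$ and an integer $K$. Toss $N=\lfloor2(1-\varepsilon)n/(K\mu)\rfloor$ independent fair coins. If the $j$th coin shows heads, let the block $\zeta_j$ consist of the next $K$ cycles. Otherwise let $\zeta_j$ be empty. The blocks are i.i.d., and they are independent of the initial segment and of the sequence of unused cycles.

Let $S_N$ be the pooled $X$-values of the blocks. Let $\mathcal H_n$ be generated by $S_N$, the initial segment and the unused cycles. The event that the blocks end before time $n$ belongs to $\mathcal H_n$ and has probability tending to one. On this event $\mathcal H_n$ determines $O_n$.

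Let $G(\zeta)$ be the sum of $g$ over the cycles of $\zeta$, plus the sum of $\kappa_3$ over its adjacent pairs of cycles. All the terms $g(\xi_i)$ and $\kappa_3(\xi_i,\xi_{i+1})$ are orthogonal. Conditioning on the coins and counting terms, we find that the normalized sum in (4.3) differs from $n^{-1/2}\sum_jG(\zeta_j)$ by a variable with second moment at most $c_0(\varepsilon+1/K)+o(1)$. Here $c_0$ does not depend on $\varepsilon$ or $K$.

Now let $H$ be a conserved function of a block. By Theorem 3.1 it is a constant plus the sum, over the cycles of the block, of a linear statistic $\Psi$. A finite sum of independent variables is square integrable only if each term is, so $\Psi\in L^2$. With $c=E\Psi/\mu$ we have $\Psi-c\tau\in\mathcal L$. Since $g\perp\mathcal L$ and $\kappa_3$ is degenerate,
$$\operatorname{Cov}(G,H)=\tfrac12Kc\langle g,\tau\rangle.$$
Conditioning on the coin gives $\operatorname{Var}H\ge(Kc\mu/2)^2$. Hence the projection $\Pi G$ onto the conserved functions of a block satisfies
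$$\|\Pi G\|\le|\langle g,\tau\rangle|/\mu.$$
It follows that $n^{-1/2}\sum_j\Pi G(\zeta_j)$ has second moment $O(1/K)$.

By Theorem 2.2 and independence, $R_n'=n^{-1/2}\sum_j(G-\Pi G)(\zeta_j)$ satisfies $R_n'\mid\mathcal H_n\Rightarrow N(0,b')$, where
$$b'=2(1-\varepsilon)\|G-\Pi G\|^2/(K\mu).$$
Since $2\|G\|^2=K\|g\|^2+(K-1)E\kappa_3^2$, we have $b'=b+O(\varepsilon+1/K)$. Taking the supremum over functions $V$ of $O_n$ with $|V|\le1$, we conclude that
$$\limsup_n\sup_V\big|E\{V(e^{i\omega R_n}-e^{-b\omega^2/2})\}\big|=O\big(\sqrt{\varepsilon+1/K}\big).$$
Let $\varepsilon\to0$ and $K\to\infty$. □

Now let $Y_0,Y_1,\ldots$ be a stationary Markov chain on a standard Borel space, with law indexed by a vector $\theta$. We make two assumptions at $\theta_0$.

**(A)** The chain is Harris recurrent and has a transition density with respect to a $\sigma$-finite measure. Its kernel satisfies $P(y,\cdot)\ge\beta(y)\nu(\cdot)$ for a probability measure $\nu$ and a function $\beta\ge0$ with $E\beta(Y_0)>0$. The cycles of the associated split chain (Nummelin, 1984) have $E\tau^2<\infty$.

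**(B)** For each $n$, the law of $(Y_0,\ldots,Y_n)$ is DQM with score $\ell_0(Y_0)+\sqrt n\,\Delta_n$, where $\Delta_n=n^{-1/2}\sum_{t\le n}\ell(Y_{t-1},Y_t)$ has square-integrable martingale increments. The full sample is LAN with central sequence $\Delta_n$.

Condition (A) holds for every geometrically ergodic chain on Euclidean space with a positive continuous transition density. Condition (B) is the usual regularity of the unsorted data (see Roussas, 1972). Nothing is assumed about the likelihood of the sorted data.

**Theorem 4.2.** *Assume* (A) *and* (B), *and let $X_t=f(Y_t)$ for a Borel map $f$. There is a vector-valued Borel function $\varphi$ such that the model in which only $O_n$ is observed is LAN, with central sequence $n^{-1/2}\sum_{t\le n}\varphi(X_t)$. Its information is $\mathbf J=E(\Phi\Phi')/\mu$, where $\Phi$ is the cycle sum of $\varphi$. The Fisher information of $O_n$ is $n\mathbf J+o(n)$.*

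**Proof.** Take the dominating measure $\lambda$ to be a probability. A cycle starts from $\nu\ll\lambda$ and moves by a kernel bounded above by that of the chain. Its $X$-values are therefore dominated by the image of $\lambda$ under $f$.

Let $\kappa(\xi_i,\xi_{i+1})$ be the sum of $\ell(Y_t,Y_{t+1})$ over the times $t$ in cycle $i$. This is a stopped martingale with expected quadratic variation $\mu E|\ell|^2$, so it has mean zero and finite variance. The argument for (4.1), applied to odd and even $i$ separately, gives (4.2).

Project the components of $k$ onto $\mathcal L$ to obtain $\Phi$, and apply Lemmas 4.1 and 2.3 to $z'\Delta_n$. Here $a+b$ is the variance of the limit law of $z'\Delta_n$, as Lemma 2.3(i) requires. The martingale central limit theorem and the constancy of $E|\Delta_n|^2$ show that $|\Delta_n|^2$ is uniformly integrable, so part (ii) applies as well. □

**Remark 4.3.** The map $f$ allows censoring and hidden Markov models. Chains without a one-step transition density, such as the usual state process of a GARCH(1,1) model, are not covered.

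## 5. Best linear estimator

The function $\varphi$ in Theorem 4.2 is only known to be measurable. In this section we show that least squares on finitely many order statistics comes arbitrarily close to it. Assume (A) and (B), and let $X_t=Y_t$ be real valued with distribution function $F$ under $\theta_0$.

For $-\infty\le u<\infty$, let $\mathcal L_u$ be the space $\mathcal L$ for $f(x)=\max(x,u)$, and let $\Phi_u$ be the projection of $k$ onto it. Let $\psi_x$ be the cycle sum of $I\{X_t>x\}-(1-F(x))$.

**Lemma 5.1.** *The functions $\psi_x$, $x>u$, span a dense subspace of $\mathcal L_u$.*

**Proof.** The map $\Psi\mapsto\Psi-\tau E\Psi/\mu$ is continuous in $L^2$. It therefore suffices to approximate a square-integrable cycle sum $\Psi$ of a function $\varphi$ that vanishes on $(-\infty,u]$ by cycle sums of step functions.

The successive values above $u$ in a cycle, followed by a cemetery state $\partial$, form a Markov chain $Z_1,Z_2,\ldots$ with kernel $Q$, say. Put $\varphi(\partial)=0$ and $g(z)=E\{\sum_i\varphi(Z_i)\mid Z_1=z\}$. Since $\Psi\in L^2$, the Markov property shows that $g(Z_j)$ is almost surely well defined. Set $g=0$ where it is not defined.

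Let $E_j$ and $\operatorname{Var}_j$ denote conditioning on $Z_1,\ldots,Z_j$. Then $E_j\Psi=\sum_{i<j}\varphi(Z_i)+g(Z_j)$, and hence
$$\Psi=Eg(Z_1)+\sum_{j\ge1}\{g(Z_j)-E_{j-1}g(Z_j)\},\qquad\sum_jE\operatorname{Var}_{j-1}g(Z_j)<\infty.$$
Let $g_M$ be $g$ truncated at $\pm M$, and let $\Psi_M$ be the cycle sum of the bounded function $g_M-Qg_M$. By telescoping, $\Psi_M$ has the same representation with $g_M$ in place of $g$. Therefore
$$\|\Psi-\Psi_M\|^2=\{E(g-g_M)(Z_1)\}^2+\sum_jE\operatorname{Var}_{j-1}\{(g-g_M)(Z_j)\}.$$
As $g-g_M$ is a 1-Lipschitz function of $g$, each conditional variance is at most that of $g(Z_j)$. Dominated convergence gives $\Psi_M\to\Psi$.

Finally, a bounded Borel function on $(u,\infty)$ is an $F$-almost everywhere limit of uniformly bounded combinations of the indicators of $(x,\infty)$, $x>u$. The cycle sums converge in $L^2$ because $E\tau^2<\infty$. □

For knots $x_1,\ldots,x_q>u$, let $\mathbf Z_n$ be the vector with components
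$$Z_n(x_j)=n^{-1/2}\sum_{t\le n}\big[I\{X_t>x_j\}-(1-F(x_j))\big].$$
By (4.1), $\mathbf Z_n\Rightarrow N(0,\boldsymbol\Sigma)$ with $\Sigma_{ij}=\langle\psi_{x_i},\psi_{x_j}\rangle/\mu$. Let $\mathbf D$ have rows $\partial_\theta P_\theta(X_1>x_j)$, and put $\mathbf J_q=\mathbf D'\boldsymbol\Sigma^-\mathbf D$, using a generalized inverse if necessary. We take nested sets of knots whose union is dense in $(u,\infty)$.

**Theorem 5.2.** *Assume* (A) *and* (B). *Suppose either that $r=n$ and $u=-\infty$, or that $r/n\to1-F(u)$ with $F$ continuous and strictly increasing near $u$. Then the $r$ largest order statistics are LAN with information*
$$\mathbf J=E(\Phi_u\Phi_u')/\mu=\lim_{q\to\infty}\mathbf J_q,$$
*and their Fisher information is $n\mathbf J+o(n)$.*

**Proof.** We first identify $\mathbf D$. Differentiating the mean of the bounded statistic $n^{-1}\sum_tI\{X_t>x\}$ gives
$$\partial_\theta P_\theta(X_1>x)=E\{(n^{-1/2}\ell_0+\Delta_n)Z_n(x)\}.$$
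The variables $Z_n(x)$ are bounded in $L^2$. For the complete cycles this is Doob's inequality. The two incomplete pieces have lengths $T\le n$ with bounded means, since $E\tau^2<\infty$, and $T^2\le nT$. As $|\Delta_n|^2$ is uniformly integrable, so is $\Delta_nZ_n(x)$. Passing to the joint normal limit in (4.1) and (4.2), we obtain
$$\partial_\theta P_\theta(X_1>x)=E(k\psi_x)/\mu.\tag{5.1}$$
Thus $\mu\mathbf J_q$ is the covariance matrix of the projection of $k$ onto the span of $\psi_{x_1},\ldots,\psi_{x_q}$. The map $x\mapsto\psi_x$ is right continuous in $L^2$. By Lemma 5.1 these projections converge to $\Phi_u$, so $\mathbf J_q\to\mathbf J$. With Theorem 4.2 this proves (1.1) and the case $r=n$.

In the other case, let $\mathcal G_n$ be generated by the $r$ largest order statistics, and let $\Delta_n^*(v)$ be the central sequence of Theorem 4.2 for the threshold $v$. With probability tending to one, $\mathcal G_n$ determines $\mathbf Z_n$ for any fixed knots above $u$. A diagonal argument then shows that $\Delta_n^*(u)$ is $\mathcal G_n$-measurable up to $o_P(1)$.

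Next, $\bigcap_{v<u}\mathcal L_v=\mathcal L_u$. Indeed, a member of $\mathcal L_v$ agrees with a linear statistic of the values $\max(X_t,u)$ unless the cycle visits $(v,u]$. The probability of such a visit tends to zero as $v\uparrow u$, and Corollary 3.2 applies. Consequently $\Phi_v\to\Phi_u$ in $L^2$.

For $v<u$, the multiset of values $\max(X_t,v)$ determines the $r$ largest order statistics with probability tending to one. The conditional limit in Lemma 4.1 for $z'\{\Delta_n-\Delta_n^*(v)\}$ therefore also holds given $\mathcal G_n$. The limit variance of $z'\{\Delta_n^*(v)-\Delta_n^*(u)\}$ is $\|z'(\Phi_v-\Phi_u)\|^2/\mu$. Letting $v\uparrow u$ gives the conditional limit for $z'\{\Delta_n-\Delta_n^*(u)\}$ given $\mathcal G_n$. Lemma 2.3 completes the proof. □

We now return to heavy tails. Let $\theta=(d,\sigma)'$, and suppose that
$$P_\theta(X_1>x)=\exp\{-(\ln x-d)/\sigma\}\quad\text{for }x\ge u_0\text{ and }\theta\text{ near }\theta_0.\tag{5.2}$$
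Let $u>u_0$ and $p_j=1-F(x_j)$. Let $\mathbf y$ have components $y_j=\ln X_{(n-\lfloor np_j\rfloor)}$, let $\mathbf A$ have rows $(1,-\ln p_j)$, and put $B_{ij}=\Sigma_{ij}/(p_ip_j)$. For $q\ge2$ and nonsingular $\mathbf B$, the GLS estimator is
$$\hat\theta_q=(\mathbf A'\mathbf B^{-1}\mathbf A)^{-1}\mathbf A'\mathbf B^{-1}\mathbf y.\tag{5.3}$$
If the law of the process $(\ln X_t-d)/\sigma$ is known, as in Lloyd's setting, then $\mathbf B$ is known. Otherwise any consistent estimate of $\mathbf B$ may be used.

**Corollary 5.3.** *Assume* (A), (B) *and* (5.2). *Let $r/n\to1-F(u)$, and suppose that the matrices $\mathbf B$ are nonsingular.*

(i) *Under $\theta_n=\theta_0+z/\sqrt n$, we have $\sqrt n(\hat\theta_q-\theta_n)\Rightarrow N(0,\mathbf J_q^{-1})$. If $q\to\infty$ sufficiently slowly, the limit is $N(0,\mathbf J^{-1})$.*

(ii) *The limit law of any regular estimator based on the $r$ largest order statistics is a convolution of $N(0,\mathbf J^{-1})$ with another law. No estimator based on them has smaller local asymptotic minimax risk, for a bowl-shaped loss, than that of $N(0,\mathbf J^{-1})$.*

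(iii) *If $T_n$ is an unbiased estimator of $\sigma=1/\alpha$ based on them, with variance locally bounded in $\theta$, then $\liminf n\operatorname{Var}T_n\ge(\mathbf J^{-1})_{22}$.*

**Proof.** If $x\to x_j$ with $n$, then $\|\psi_x-\psi_{x_j}\|\to0$, so $Z_n(x)-Z_n(x_j)\to0$ in probability. For real $t$,
$$\{\sqrt n(y_j-\ln x_j)\le t\}=\{Z_n(x_je^{t/\sqrt n})\le p_jt/\sigma+o(1)\}.$$
As in Ghosh (1971), it follows that $\sqrt n(y_j-\ln x_j)=\sigma Z_n(x_j)/p_j+o_P(1)$.

By (5.2), $\mathbf D=\sigma^{-1}\operatorname{diag}(p_j)\mathbf A$. Hence $\mathbf J_q=\sigma^{-2}\mathbf A'\mathbf B^{-1}\mathbf A$ is positive definite, as is $\mathbf J\ge\mathbf J_q$, and
$$\sqrt n(\hat\theta_q-\theta_0)=\mathbf J_q^{-1}\mathbf D'\boldsymbol\Sigma^{-1}\mathbf Z_n+o_P(1).$$
If $q$ grows slowly enough, this equals $\mathbf J^{-1}\Delta_n^*(u)+o_P(1)$. Part (i) now follows from (5.1) and Le Cam's third lemma. Given Theorem 5.2, part (ii) consists of the convolution and minimax theorems of Hájek (1970, 1972), and part (iii) is the Cramér–Rao inequality. □

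**Remark 5.4.** Formula (1.1) also measures the cost of sorting. Consider the Gaussian autoregression $X_t=\rho X_{t-1}+\epsilon_t$ with unit innovation variance. The Hermite polynomials are eigenfunctions with eigenvalues $\rho^j$. The marginal score for $\rho$ is a multiple of the second one and has variance $2\rho^2/(1-\rho^2)^2$. Hence $J=2\rho^2/(1-\rho^4)$. The order statistics retain the fraction $2\rho^2/(1+\rho^2)$ of the information in the time series.

## 6. Intermediate order statistics

Tail estimation often uses $r\to\infty$ with $r/n\to0$. We treat this case for data that arrive in clusters. Each of $n$ independent events has a Pareto size $T$, with $P(T>x)=\min(1,Cx^{-\alpha})$, and produces the observations $TQ_1,\ldots,TQ_K$. The profile $1=Q_1\ge\cdots\ge Q_K>0$ is independent of $T$ and has a known law. We assume that $K$ is bounded, that $P(K=1)>0$, and that $(Q_2,\ldots,Q_K)$ has a Lebesgue density given $K\ge2$. Only the $r$ largest pooled observations are recorded.

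Let $u_n$ be the level exceeded on average by $r$ observations under the true parameters. Reparametrize $(C,\alpha)$ by $\theta=(d,\sigma)'$, so that the expected number of observations above $u_ne^y$ is $re^{-(y-d)/\sigma}$. The true value of $d$ is zero.

Take nested sets of levels $p_j$ whose union is dense in $(0,1)$. Let $u_ne^{y_j}$ be the $(\lfloor rp_j\rfloor+1)$th largest observation. Define $\hat\theta_q$ by (5.3), with
$$\Sigma_{ij}=m_\alpha^{-1}E\sum_{k,l\le K}\min(Q_k^\alpha p_i,\ Q_l^\alpha p_j),\qquad m_\alpha=E\sum_{k\le K}Q_k^\alpha.\tag{6.1}$$
The events with $K=1$ make this matrix nonsingular. Any consistent estimate of $\alpha$ may be used in it, and the resulting estimate of $\sigma$ does not depend on $u_n$.

**Theorem 6.1.** *In this model the $r$ largest observations are LAN at rate $\sqrt r$, with information $\mathbf J=\lim_q\sigma^{-2}\mathbf A'\mathbf B^{-1}\mathbf A$. Parts* (i) *and* (ii) *of Corollary* 5.3 *hold with $\sqrt r$ in place of $\sqrt n$.*

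**Proof.** With probability tending to one, the recorded observations come from events with $T>u_n/e$. The number of these events is binomial with success probability $O(r/n)$. It is therefore within total variation distance $O(r/n)$ of a Poisson variable with the same mean (Barbour and Hall, 1984), uniformly for $\theta$ near $\theta_0$. The assertions are unaffected by this replacement.

The Poisson model is the superposition of $r$ i.i.d. copies of a process $\zeta$. In $\zeta$ the values $\ln(T/u_n)$ have intensity $(\sigma m_\alpha)^{-1}e^{-(y-d)/\sigma}$ on $y>-1$ and carry independent profiles. This family is DQM and does not depend on $n$.

For $-1<v\le0$, the log observations of $\zeta$ above $v$ form a configuration dominated by Lebesgue measure. Let $\mathcal L_v$ be the space of its centred square-integrable linear statistics, let $k$ be the score of $\zeta$, and let $\psi_y$ be the centred count above $y$. The proofs in Section 5 apply with threshold zero, once we check the four facts that they use.

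1. The conditional limit at each threshold $v$ holds by Theorems 2.2 and 3.1.
2. We have $\bigcap_{v<0}\mathcal L_v=\mathcal L_0$. A point falls in $(v,0]$ with vanishing probability, so a member of the intersection is conserved at threshold zero, and Theorem 3.1 applies.
3. The covariance of $k$ and $\psi_y$ is the derivative of the expected count, because the count has locally bounded variance. The covariances of the $\psi_y$ are given by (6.1) and are continuous in $y$.
4. Step functions are dense in $\mathcal L_0$. If the linear statistic of $\varphi$ is square integrable, the event that $\zeta$ consists of one event with $K=1$ shows that $\int_0^\infty\varphi^2e^{-y/\sigma}dy<\infty$. Since $K$ is bounded, the variance of any linear statistic is at most a constant times the corresponding integral. □

**Remark 6.2.** If $K=1$ always, then $(\mathbf J^{-1})_{22}=\sigma^2$, the asymptotic variance of Hill's estimator. Otherwise Hill's estimator is not efficient.

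To see this, put $t=y/\sigma$. Let $H_1$ and $H_2$ be the sums of $1-t$ and $1-2t+t^2/2$ over the points of $\zeta$ with $t>0$. Hill's estimator has the usual influence function $-\sigma H_1$. The mean of $H_2$ has zero derivative in $\theta$, so $H_2$ is orthogonal to the score and hence to its projection onto $\mathcal L_0$. An efficient influence function must therefore be orthogonal to $H_2$. However, integrating over the position of the lower point in each pair gives
$$E(H_1H_2)=-\frac{\alpha}{m_\alpha}E\sum_{k<l}Q_l^\alpha\ln(Q_k/Q_l)<0.$$
In this model, then, GLS remains optimal in the asymptotic sense, but it no longer coincides with Hill's estimator.
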